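\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\zb}{\mathbf z}
\newcommand{\ub}{\mathbf u}
\newcommand{\ph}{\boldsymbol\varphi}
\newcommand{\Wc}{\mathcal W}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sufficient Conditions for Global Input-to-State Stability of Constrained MPC based CAV Platooning under Nonlinear Vehicle Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platoon centered model predictive control (MPC) steers a string of connected and autonomous vehicles (CAVs) subject to control, speed, and safety distance constraints. Shen, Kammara, and Du proved that its closed loop is locally input-to-state stable when these constraints are dropped and the drag, the friction, and the leader's acceleration are sufficiently small. This paper analyzes the same controller, solved exactly, with all constraints in force and no terminal conditions. We assume explicit physical bounds on the vehicles, and a leader whose speed stays away from the speed limits and whose predicted speed respects the lower limit. For every horizon, we prove input-to-state stability from every feasible initial state, with a linear gain, under two conditions. First, the weights of the later stages are small relative to those of the first stage. Second, either the first stage weights lie in an explicit family, which is nonempty whenever the desired spacing exceeds the safety distance, or they are arbitrary positive numbers and the desired spacing is large. For horizon one and the explicit family, the estimate of the errors relative to the leader is independent of the platoon size. Without the two conditions the errors remain ultimately bounded, provided that each spacing error is penalized. An example with a spurious equilibrium shows that the first condition cannot be omitted.
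\end{abstract}

\section{Introduction}

Platooning allows connected and autonomous vehicles (CAVs) to travel at short distances by coordinating their accelerations. In the platoon centered approach of Gong, Shen, and Du \cite{GSD}, one model predictive control (MPC) problem determines the inputs of all vehicles. The attraction of this approach is that acceleration limits, speed limits, and braking distances enter as hard constraints. Shen, Kammara, and Du developed fully distributed solvers for it under linear \cite{SKDlin} and nonlinear \cite{SKD} vehicle dynamics.

The stability results of these papers concern the constraint free problem. Under the linear dynamics, the closed loop matrix is shown in \cite{SKDlin} to be Schur stable for horizons $p\le3$, and for longer horizons with small later weights. The main theorem of \cite[Section 6.4]{SKD}, which is the closest result to ours, assumes Schur stability. It establishes local input-to-state stability (ISS) when the drag and friction coefficients and the leader's acceleration lie below unspecified thresholds.

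Stability results that do cover constraints use other controllers. Terminal constraints are imposed in \cite{Zheng,SP,ZD}; the horizon that guarantees their feasibility in \cite{ZD} grows with the initial error and the platoon size. An additional stability constraint is imposed in \cite{Liu}. The string stable designs in \cite{Gratzer,TBB} use speed dependent spacing policies. For general constrained linear MPC, global asymptotic stability is undecidable \cite{Lofberg}, so a global result has to exploit the structure of the problem. We know of no such result for the controller of \cite{SKD}. Three difficulties arise: there is no terminal condition to make the optimal value a Lyapunov function, one active constraint alters the inputs of other vehicles, and the problem is nonconvex for $p\ge2$.

Our contributions are the following. Items (1)--(3) use the assumptions {\bf A.1}--{\bf A.3} of Section~\ref{sec:model} on the vehicles, the leader, and the weights.
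\begin{itemize}
\item[(1)] We prove that the fully constrained closed loop is ISS from every feasible initial state (Theorem~\ref{thm:main}). The horizon is arbitrary, and the smallness hypotheses on drag, friction, and leader acceleration are replaced by the explicit conditions in {\bf A.1}--{\bf A.2}. The later stage weights must be small. In addition, either the first stage weights are close to an explicit family, available for every desired spacing above the safety distance, or they are arbitrary positive numbers and the desired spacing is large. Proposition~\ref{prop:example} shows that the theorem fails if the later weights are unrestricted.
\item[(2)] For $p=1$ and the explicit family, we obtain a global ISS estimate for the errors relative to the leader whose constant does not depend on the number of vehicles (Theorem~\ref{thm:string}). This is disturbance string stability \cite{BJ,MRS} with constant spacing and active constraints.
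\item[(3)] For every horizon and all admissible weights, the errors are ultimately bounded, uniformly in the initial state and the desired spacing (Theorem~\ref{thm:bounded}).
\item[(4)] In the constraint free setting of \cite{SKD}, the Schur hypothesis holds for every horizon exactly when each spacing error is penalized at some stage. We then obtain exponential ISS on any bounded set of initial states, leader accelerations, and friction coefficients, with only the drag required to be small (Theorem~\ref{thm:free}). This contains the main theorem of \cite{SKD}.
\end{itemize}
The central tool is a discrete maximum principle for the constrained minimizer. It is applied to a combination of speed and position errors that is familiar from sliding surface designs \cite{SH}. Extreme values are standard Lyapunov functions in consensus theory \cite{Moreau}, and the energy argument in Lemma~\ref{lem:energy} is in the spirit of Popov's criterion.

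Section~\ref{sec:model} describes the model, and Section~\ref{sec:sets} studies its constraint sets. The constraint free and the constrained closed loops are treated in Sections~\ref{sec:free} and~\ref{sec:con}. Section~\ref{sec:num} contains two examples, and Section~\ref{sec:end} concludes.

\section{Vehicle Dynamics, Constraints, and Model Predictive Control}\label{sec:model}

The model is that of \cite{SKD}. Vehicle $0$ is an uncontrolled leader, vehicles $1,\ldots,n$ are CAVs, and $\tau>0$ is the sampling time. For a quantity $y=y(k)$, we write $y^+:=y(k+1)$ and $\bar y:=(y+y^+)/2$. Further, $(t)_+:=\max(t,0)$, and $\|\cdot\|$ is the maximum norm. Positions and speeds obey
\begin{equation}\label{eq:dyn}
x_i^+=x_i+\tau\bar v_i,\qquad v_i^+=v_i+\tau\big(u_i-f_i(v_i)\big),\qquad f_i(v):=c_{2,i}v^2+c_{3,i}g,
\end{equation}
where $f_0:=0$ and $g$ is the gravitational acceleration. The drag and friction coefficients form the nonnegative vectors $\ph_d:=(c_{2,i})_{i=1}^n$ and $\ph_f:=(c_{3,i})_{i=1}^n$, and $\ph:=(\ph_d,\ph_f)$.

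\medskip\noindent{\bf Constraints.} For $i=1,\ldots,n$, it is required that
\begin{equation}\label{eq:con}
a_{i,\min}\le u_i\le a_{i,\max},\qquad v_{\min}\le v_i\le v_{\max},\qquad x_{i-1}-x_i\ge D_i(v_i),
\end{equation}
where $a_{i,\min}<0<a_{i,\max}$, $0\le v_{\min}<v_{\max}$, and
\[
D_i(v):=L_i+r_iv+\frac{(v-v_{\min})^2}{2|a_{i,\min}|},\qquad L_i,r_i>0,
\]
is the safety distance. A state is \emph{feasible} if it satisfies the last two conditions in \eqref{eq:con}.

\medskip\noindent{\bf MPC model.} Let $\Delta>0$ be the desired spacing. Put $z_i:=x_{i-1}-x_i-\Delta$, $z_i':=v_{i-1}-v_i$, and $\zb:=(z,z')$. Put also $w_1:=-u_1$ and $w_i:=u_{i-1}-u_i$ for $i\ge2$. At time $k$, the controller minimizes
\begin{equation}\label{eq:J}
J:=\frac12\sum_{s=1}^p\sum_{i=1}^n\Big(\alpha_i^s\,z_i(k+s)^2+\beta_i^s\,z_i'(k+s)^2+\tau^2\zeta_i^s\,w_i(k+s-1)^2\Big)
\end{equation}
over plans $\ub=(u(k),\ldots,u(k+p-1))$, subject to \eqref{eq:dyn}--\eqref{eq:con} at all stages. The leader is predicted to keep its present acceleration $u_0(k)$. The first input of a global minimizer is applied; if there are several minimizers, any one may be used.

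We make the following assumptions.
\begin{itemize}
\item[\bf A.1] Each $r_i\ge\tau$. The vector $\ph$ lies in a fixed box $0\le\ph\le\ph^{\max}$ on which $2\tau c_{2,i}v_{\max}\le1$ and $f_i(v_{\max})\le F_i<a_{i,\max}$ for all $i$, where the $F_i$ are constants.
\item[\bf A.2] There are constants $v_{\min}<v_L\le v_U<v_{\max}$ such that $v_0(k)\in[v_L,v_U]$ and $v_0(k)+p\tau u_0(k)\ge v_{\min}$ for all $k$.
\item[\bf A.3] For all $i$ and $s$, $\alpha_i^s\ge0$, $\beta_i^s\ge0$, and $\zeta_i^s>0$. Moreover, $\sum_s\alpha_i^s>0$ for each $i$.
\end{itemize}
The only inequality in {\bf A.1} that is not assumed in \cite{SKD} is $2\tau c_{2,i}v_{\max}\le1$; its left side is about $0.025$ for the largest vehicles considered there. Some speed margin as in {\bf A.2} is needed, since no CAV can catch up with a leader traveling at $v_{\max}$. The second condition in {\bf A.2} keeps the MPC problem feasible, and it follows from the first when $p=1$. By Proposition~\ref{prop:schur}, the last condition in {\bf A.3} is equivalent to the Schur hypothesis of \cite{SKD}.

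As in \cite{SKD}, both the leader's acceleration and the resistance terms act as disturbances. We measure them by
\[
d:=\|u_0\|_\infty+\|\ph\|,\qquad \|u_0\|_\infty:=\sup_k|u_0(k)|.
\]
The letter $C$ denotes positive constants that may change from line to line. They never depend on the time, the trajectory, or the choice of $\ph$ in its box.

\section{Properties of Constraint Sets}\label{sec:sets}

Assumptions {\bf A.1}--{\bf A.2} are in force in this section.

\subsection{Sequential Feasibility and Modification of Plans}

It is convenient to regard the planned speeds as the decision variables. The control and speed constraints then read $\ell_i(v_i)\le v_i^+\le h_i(v_i)$, where
\[
\ell_i(v):=\max\{v_{\min},\,v+\tau(a_{i,\min}-f_i(v))\},\qquad
h_i(v):=\min\{v_{\max},\,v+\tau(a_{i,\max}-f_i(v))\}.
\]
By {\bf A.1}, these functions are nondecreasing and $1$-Lipschitz on $[v_{\min},v_{\max}]$, and $\ell_i(v)\le v\le h_i(v)$. The safety constraint at the next time reads
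\begin{equation}\label{eq:safe}
D_i(v_i^+)+\frac\tau2\,(v_i^+-v_{i-1}^+)\le x_{i-1}-x_i+\frac\tau2\,(v_{i-1}-v_i).
\end{equation}
Hence the feasible vectors $v^+=(v_i^+)_{i=1}^n$ form a compact convex set $\Wc$. Note that $D_i'\ge\tau$ on $[v_{\min},\infty)$. The first lemma is a form of \cite[Proposition 3.1]{SKD}.

\begin{lemma}\label{lem:feas}
If the state is feasible and $v_{i-1},v_{i-1}^+\ge v_{\min}$, then $v_i^+=\ell_i(v_i)$ satisfies \eqref{eq:safe}.
\end{lemma}
\begin{proof}
Let $\delta:=v_i-v_i^+\ge0$. The gap $x_{i-1}-x_i$ decreases by at most $\tau(\bar v_i-v_{\min})$, whereas $D_i$ decreases by
\[
r_i\delta+\frac{\delta}{|a_{i,\min}|}(\bar v_i-v_{\min}).
\]
If $v_i^+>v_{\min}$, then $\delta\ge\tau|a_{i,\min}|$ and the second term suffices. Otherwise $\bar v_i-v_{\min}=\delta/2$ and the first term suffices.
\end{proof}

Thus at each feasible state the feasible plans form a nonempty compact set, and the closed loop is defined for all time.

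\begin{lemma}\label{lem:repair}
Given a feasible plan with first stage speeds $v^+$, and given $\tilde v\in\Wc$, there is a feasible plan with first stage speeds $\tilde v$ whose speeds all differ from those of the given plan by at most $C\|\tilde v-v^+\|$.
\end{lemma}
\begin{proof}
We choose the new speeds for $s=2,\ldots,p$, and within each stage in the order $i=1,\ldots,n$. By Lemma~\ref{lem:feas}, the values compatible with the earlier choices form a nonempty interval. Its endpoints are uniformly Lipschitz in those choices, because $\ell_i$ and $h_i$ are Lipschitz and the left side of \eqref{eq:safe} has slope at least $\tau$ in $v_i^+$. Project the old speed onto this interval. The speed moves by no more than the larger displacement of the two endpoints. The bound follows by induction over these fewer than $np$ choices.
\end{proof}

\subsection{Drift at Active Constraints}

Choose $\kappa\in(0,2/\tau)$ and $\eta>0$ such that, for all $i$,
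\begin{equation}\label{eq:K}
\begin{split}
\eta\le\min\big\{&\kappa(v_{\max}-v_U),\ \ \kappa(v_L-v_{\min}),\\
&a_{i,\max}-F_i-\kappa(v_U-v_{\min}),\ \ |a_{i,\min}|-\kappa(v_{\max}-v_L)\big\}.
\end{split}
\end{equation}
This is possible for every small $\kappa$. If $\Delta>\max_iD_i(v_U)$, we can decrease $\eta$ so that also
\begin{equation}\label{eq:S}
\eta\,D_i'(v_{\max})\le\kappa\big(\Delta-D_i(v_U)\big),\qquad i=1,\ldots,n.
\end{equation}
Define
\[
e_i:=x_i-x_0+i\Delta,\qquad \xi_i:=v_i-v_0+\kappa e_i,\qquad \chi_i:=\xi_{i-1}-\xi_i=z_i'+\kappa z_i.
\]
Then $e_0=\xi_0=0$ and $z_i=e_{i-1}-e_i$, and $(e,\xi)\in\mathbb R^{2n}$ is an invertible linear function of $\zb$. From $e^+-e=\tau(\bar\xi-\kappa\bar e)$ we obtain, for any input,
\begin{equation}\label{eq:e}
e^+=\vartheta e+\frac{1-\vartheta}{\kappa}\,\bar\xi,\qquad \vartheta:=\frac{2-\kappa\tau}{2+\kappa\tau}\in(0,1).
\end{equation}
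We call $G_i:=\xi_i^+-\xi_i+\tau u_0$ the \emph{drift} of vehicle $i$. By \eqref{eq:dyn},
\begin{equation}\label{eq:G}
G_i=v_i^+-v_i+\kappa\tau(\bar v_i-\bar v_0)=\Big(1-\frac{\kappa\tau}2\Big)(v_i^+-v_i)+\kappa\tau(v_i^+-\bar v_0).
\end{equation}

\begin{lemma}\label{lem:drift}
Consider a feasible state and $v^+\in\Wc$, and let \eqref{eq:K} hold.
\begin{itemize}
\item[(i)] If $v_i^+=h_i(v_i)$, then $G_i\ge\tau\eta$.
\item[(ii)] If $v_i^+=\ell_i(v_i)$, then $G_i\le-\tau\eta$.
\item[(iii)] If \eqref{eq:S} holds and \eqref{eq:safe} is an equality, then $G_i\ge\tau\eta+\min(0,\bar\chi_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $v_i^+=v_{\max}$, the second expression in \eqref{eq:G} is at least $\kappa\tau(v_{\max}-v_U)$. Otherwise $u_i=a_{i,\max}$, and the first expression is at least $\tau(a_{i,\max}-F_i)-\kappa\tau(v_U-v_{\min})$.

(ii) In the same way, $G_i\le-\kappa\tau(v_L-v_{\min})$ if $v_i^+=v_{\min}$, and $G_i\le-\tau|a_{i,\min}|+\kappa\tau(v_{\max}-v_L)$ otherwise.

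(iii) We have $D_i(v_i^+)=z_i^++\Delta$ and $D_i(v_i)\le z_i+\Delta$. Let $D':=D_i'(v_i^+)$. The convexity of $D_i$ gives
\[
D'\,(v_i^+-v_i)\ge z_i^+-z_i,\qquad D'\,(v_i^+-\bar v_0)\ge z_i^++\Delta-D_i(v_U).
\]
Insert these bounds into the second expression in \eqref{eq:G}. Since $(1-\kappa\tau/2)(z_i^+-z_i)+\kappa\tau z_i^+=\tau\bar\chi_i$, we get
\[
D'\,G_i\ge\tau\bar\chi_i+\kappa\tau\big(\Delta-D_i(v_U)\big).
\]
The claim follows from $\tau\le D'\le D_i'(v_{\max})$ and \eqref{eq:S}.
\end{proof}

\section{Stability Analysis of the Constraint Free Closed Loop}\label{sec:free}

In this section only, the constraints \eqref{eq:con} are dropped, and {\bf A.1}--{\bf A.2} are not needed.

\subsection{Schur Stability for a General Horizon}

When $\ph=0$ and $u_0=0$, the closed loop is a linear system $\zb^+=A_c\zb$. Its stability for long horizons is anticipated on numerical grounds in \cite[Section 6.1]{SKD}. The linear closed loop is also the subject of \cite{Hyatt}; we have not seen the full text of that paper and claim no priority over it for the next result.

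\begin{proposition}\label{prop:schur}
Let $p\ge1$, $\alpha_i^s,\beta_i^s\ge0$, and $\zeta_i^s>0$. Then $A_c$ is Schur stable if and only if $\sum_s\alpha_i^s>0$ for every $i$.
\end{proposition}
\begin{proof}
The problem separates in the variables $w_i$, so we fix $i$ and omit it. Let
\[
A:=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad B:=\begin{bmatrix}\tau^2/2\\\tau\end{bmatrix},\quad b:=\begin{bmatrix}\tau\\-\tau^2/2\end{bmatrix},\quad Q_s:=\begin{bmatrix}\alpha^s&0\\0&\beta^s\end{bmatrix},\quad R_s:=\tau^2\zeta^s.
\]
Every symmetric $2\times2$ matrix $P$ satisfies $(B^TPB)P-PBB^TP=\det(P)\,bb^T$. The Riccati recursion therefore takes the form $P_p=Q_p$ and
\[
P_{s-1}=Q_{s-1}+\frac{R_s\,A^TP_sA+\det(P_s)\,(A^Tb)(A^Tb)^T}{R_s+B^TP_sB}.
\]
Since $A^Tb=(\tau,\tau^2/2)^T$, each $P_s$ is positive semidefinite and has nonnegative entries. Since $(A^TPA)_{11}=P_{11}$, we have $(P_1)_{11}>0$ as soon as some $\alpha^s>0$.

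In that case $(g_1,g_2):=B^TP_1$ satisfies $g_1>0$ and $g_2\ge0$. With $S:=R_1+\tau^2g_1/2+\tau g_2$, the feedback is $w=-\big(g_1z+(\tau g_1+g_2)z'\big)/S$. The characteristic polynomial $\psi$ of the closed loop satisfies
\[
\psi(0)=\frac{R_1}S\in(0,1),\qquad \psi(1)=\frac{\tau^2g_1}S>0,\qquad \psi(-1)=\frac{4R_1+2\tau g_2}S>0.
\]
By Jury's criterion, both roots lie in the open unit disk. If instead all $\alpha^s$ vanish, the feedback does not depend on $z$, and $1$ is an eigenvalue.
\end{proof}

\subsection{Input-to-state Stability on Bounded Sets}

\begin{theorem}\label{thm:free}
Let $p\ge1$ and let {\bf A.3} hold. For every $R>0$ there are $\mu,C>0$ and $\lambda\in(0,1)$ with the following property. Suppose that $\|\zb(0)\|,\|u_0\|_\infty,\|\ph_f\|\le R$, that $\|\ph_d\|\le\mu$, and that $v_0(k)\in[v_{\min},v_{\max}]$ for all $k$. Then the constraint free problem has a unique global minimizer at each time, and
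\[
\|\zb(k)\|\le C\lambda^k\|\zb(0)\|+Cd,\qquad k\ge0.
\]
\end{theorem}
\begin{proof}
The function $J$ is a polynomial in $(\ub,\zb,v_0,u_0,\ph)$, and $J\ge c\|\ub\|^2$ for some $c>0$. When $\ph_d=0$, it is a strongly convex quadratic in $\ub$ with constant Hessian, and the closed loop is $\zb^+=A_c\zb+M(u_0,\ph_f)$ for a linear map $M$. For general $\ph_d$, write $\zb^+=A_c\zb+M(u_0,\ph_f)+\delta$. Proposition~\ref{prop:schur} gives $C_1\ge1$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:lin}
\|\zb(k)\|\le C_1\Big(\lambda^k\|\zb(0)\|+\|u_0\|_\infty+\|\ph_f\|+\max_{j<k}\|\delta(j)\|\Big).
\end{equation}

Restrict the data to the compact set on which $\|\zb\|\le C_1(3R+1)$, $\|\ph_d\|\le1$, and $v_0,u_0,\ph_f$ obey the stated bounds. Comparison with $\ub=0$ places all global minimizers in one closed ball. On this ball, the gradient and the Hessian of $J$ differ from their values at $\ph_d=0$ by $O(\|\ph_d\|)$. For small $\ph_d$, the function $J$ is therefore uniformly strongly convex there. Its global minimizer is then unique and lies within $O(\|\ph_d\|)$ of the minimizer for $\ph_d=0$.

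Thus $\|\delta\|\le C_2\|\ph_d\|$ on the compact set. If also $\mu\le1/C_2$, then \eqref{eq:lin} and induction show that the trajectory stays in this set, and \eqref{eq:lin} gives the estimate.
\end{proof}

\begin{remark}\rm
The controller analyzed in \cite{SKD} uses the unique stationary point of $J$ in a prescribed compact set. By enlarging the ball above, we see that for small $\ph$ this point is the global minimizer. Hence Theorem~\ref{thm:free} contains the main theorem of \cite{SKD}.
\end{remark}

\section{Control Design and Stability Analysis of the Constrained Closed Loop}\label{sec:con}

From now on, all constraints in \eqref{eq:con} are imposed and {\bf A.1}--{\bf A.3} hold.

\subsection{Ultimate Boundedness for General Weights}

The constants in this subsection are independent of $\Delta$. They depend on the weights only through an upper bound on all weights and a positive lower bound on the sums $A_i:=\sum_s\alpha_i^s$. We set $z_{n+1}:=0$ and $A_{n+1}:=0$.

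\begin{lemma}\label{lem:sat}
There are $\Gamma\ge1$ and $R_0>0$ with the following property. Suppose that a feasible state satisfies
\begin{equation}\label{eq:far}
\sigma z_j\ge\Gamma(\sigma z_{j+1})_++R_0
\end{equation}
for some $j$ and $\sigma\in\{1,-1\}$. Then every optimal plan has $v_j^+=h_j(v_j)$ if $\sigma=1$, and $v_j^+=\ell_j(v_j)$ if $\sigma=-1$.
\end{lemma}
\begin{proof}
In a feasible plan, all inputs and speeds, including the predicted speeds of the leader, are uniformly bounded. In particular, $|z_i(k+s)-z_i(k)|\le C$.

Suppose that the conclusion fails. Move $v_j^+$ by $\sigma\delta$ with $\delta>0$ small. Then, for $s=2,\ldots,p$, project the planned speed of vehicle $j$ onto $[\ell_j(v),h_j(v)]$, where $v$ is its new speed at the preceding stage. Since $\ell_j$ and $h_j$ are nondecreasing and $1$-Lipschitz, each of these speeds moves in the direction $\sigma$ by an amount in $[0,\delta]$. Each planned position of vehicle $j$ therefore moves in the direction $\sigma$ by an amount in $[\tau\delta/2,\,p\tau\delta]$.

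Only one safety constraint can become tighter: that of vehicle $j$ if $\sigma=1$, and that of vehicle $j+1$ if $\sigma=-1$ and $j<n$. The corresponding gap is at least $R_0$ at the present time. Indeed, $z_j\ge R_0$ in the first case. In the second case $z_{j+1}\ge z_j+R_0$, and $z_j+\Delta>0$. For large $R_0$, this gap exceeds $\max_iD_i(v_{\max})$ over the whole horizon, so the new plan is feasible.

The change in the cost is at most
\[
\delta\Big(-\frac\tau2A_j\,\sigma z_j+p\tau A_{j+1}(\sigma z_{j+1})_++C\Big).
\]
By \eqref{eq:far}, this is negative when $\Gamma$ and $R_0$ are large, which contradicts optimality.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $p\ge1$ and let {\bf A.1}--{\bf A.3} hold. There is $R\ge1$, independent of $\Delta$, such that every closed loop trajectory with a feasible initial state admits an integer $0\le k_0\le R\|\zb(0)\|$ for which
\[
\|\zb(k)\|\le R\|\zb(0)\|\quad\text{for }k\le k_0,\qquad \|\zb(k)\|\le R\quad\text{for }k\ge k_0.
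\]
\end{theorem}
\begin{proof}
Fix $\kappa$ and $\eta$ satisfying \eqref{eq:K}, and put $\eta_0:=\tau\eta/\kappa$. Define
\[
E_i:=e_i+\frac{v_i}\kappa,\qquad \theta_i:=\sum_{m=1}^i(2\Gamma)^{-m}\le1,\qquad U:=\max_{1\le i\le n}\frac{|E_i|}{\theta_i}.
\]
Then $E_i^+-E_i=G_i/\kappa$, and $|E_i^+-e_i|\le C_0$ for a constant $C_0$.

Choose $j$ and $\sigma$ with $-\sigma E_j^+=\theta_jU^+$. Then $-\sigma e_j\ge\theta_jU^+-C_0$, while $-\sigma e_i\le\theta_iU^++C_0$ for $0\le i\le n$, where $\theta_0=0$. Since $z_i=e_{i-1}-e_i$, it follows that
\[
\sigma z_j\ge(2\Gamma)^{-j}U^+-2C_0,\qquad (\sigma z_{j+1})_+\le(2\Gamma)^{-j-1}U^++2C_0.
\]
Hence \eqref{eq:far} holds whenever $U^+\ge R_1:=2(2\Gamma)^n\big(R_0+2C_0(1+\Gamma)\big)$. In that case Lemmas~\ref{lem:sat} and~\ref{lem:drift} give $\sigma(E_j^+-E_j)\ge\eta_0$, so that $U\ge U^++\eta_0$. We conclude that
\[
U(k)\le\max\{R_1,\,U(0)-k\eta_0\},\qquad k\ge0.
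\]
Since the speeds are bounded, $U\le C(1+\|\zb\|)$ and $\|\zb\|\le C(1+U)$. The theorem follows with $k_0:=0$ if $\|\zb(0)\|\le1$, and with $k_0:=\lceil U(0)/\eta_0\rceil$ otherwise.
\end{proof}

Both proofs remain valid if the safety constraints are deleted from the MPC problem.

\subsection{Weight Design and a Maximum Principle}

Let $(\alpha_i^\circ,\beta_i^\circ,\zeta_i^\circ)_{i=1}^n$ be positive numbers, called \emph{reference weights}. Let $J^\circ$ be the cost \eqref{eq:J} with $p=1$ and these weights. It is a strongly convex quadratic function of $v^+$ with constant Hessian. We denote its minimizer over $\Wc$ by $v^\circ$. The explicit family of weights is the following.
\begin{itemize}
\item[\bf A.4] The numbers $\kappa\in(0,2/\tau)$ and $\eta>0$ satisfy \eqref{eq:K}--\eqref{eq:S}, and $(\alpha_i^\circ,\beta_i^\circ,\zeta_i^\circ)=m_i\,(\alpha,\beta,\zeta)$ with
\[
\alpha=\frac{2\kappa(1-\rho)}\tau,\qquad \beta=1-\rho+\rho\kappa\tau,\qquad \zeta=\rho\Big(1-\frac{\kappa\tau}2\Big).
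\]
Here $0<\rho\le1/3$, $3\zeta\max_iF_i\le\eta$, all $m_i>0$, and $m_{i+1}\le2m_i$ for $2\le i<n$.
\end{itemize}
These weights place the poles of the linear one-step closed loop at $\rho$ and $\vartheta$. They exist whenever $\Delta>\max_iD_i(v_U)$: choose $\kappa$, then $\eta$, and then $\rho$ small enough. This spacing threshold cannot be lowered, because below it the target $\zb=0$ is infeasible at the leader speed $v_U$.

Write $F:=\max_if_i(v_{\max})$, so that $F\le(v_{\max}^2+g)\|\ph\|$. For $\sigma\in\{1,-1\}$, let $M_\sigma:=\max_{1\le i\le n}\sigma\xi_i$.

\begin{proposition}\label{prop:max}
Let {\bf A.4} hold. At every feasible state, the move $v^+=v^\circ$ satisfies
\begin{equation}\label{eq:max}
M_\sigma^+\le\max\Big\{\rho M_\sigma+\tau(|u_0|+F),\ \ M_\sigma-\sigma\tau u_0-\frac{\tau\eta}2\Big\},\qquad \sigma=\pm1.
\end{equation}
\end{proposition}
\begin{proof}
Put $\omega_0:=0$ and, for $i\ge1$,
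\begin{equation}\label{eq:omega}
\omega_i:=\frac{\tau\alpha}2e_i^++\beta(v_i^+-v_0^+)+\tau\zeta u_i=\xi_i^+-\rho\xi_i+\tau\zeta\big(f_i(v_i)+u_0\big).
\end{equation}
The second equality follows from $e_i=e_i^+-\tau(\bar v_i-\bar v_0)$, the dynamics \eqref{eq:dyn}, and {\bf A.4}. The derivative of $J^\circ$ at $v^+$ in a direction $y\in\mathbb R^n$ equals
\begin{equation}\label{eq:der}
\sum_{i=1}^nm_i(\omega_i-\omega_{i-1})(y_i-y_{i-1}),\qquad y_0:=0.
\end{equation}

If $\sigma\omega_i\le0$ for all $i$, then \eqref{eq:omega} and $\zeta<1$ give the first bound in \eqref{eq:max}. Otherwise, let $j\ge1$ be the smallest index that maximizes $\sigma\omega_i$. Then $\sigma\omega_j>\sigma\omega_{j-1}$. Put $t:=M_\sigma-\sigma\xi_j\ge0$. From $\sigma\omega_i\le\sigma\omega_j$ and $0\le f_i(v_i)\le F$ we obtain
\begin{align}
M_\sigma^+&\le\rho M_\sigma+\sigma(\xi_j^+-\rho\xi_j)+\tau\zeta F\label{eq:m1}\\
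&=M_\sigma-\sigma\tau u_0+\sigma G_j-(1-\rho)t+\tau\zeta F.\label{eq:m2}
\end{align}
Since $3\zeta F\le\eta$, the second bound in \eqref{eq:max} holds whenever $\sigma G_j\le-\tau\eta$.

\medskip\noindent{\bf Case (i): $\sigma=1$.} By Lemma~\ref{lem:drift}(ii), it suffices to show that $v_j^+=\ell_j(v_j)$. Suppose not. Slowing vehicle $j$ alone may violate the safety constraint of its follower, so we slow the followers too. Let $q$ be the first index after $j$ with $v_q^+=\ell_q(v_q)$, and let $q:=n+1$ if there is none. Define
\[
y_i:=-3^{-(i-j)}\quad\text{for }j\le i<q,\qquad y_i:=0\quad\text{otherwise}.
\]

We check that $v^++\delta y\in\Wc$ for small $\delta>0$. The lower bounds are inactive for $j\le i<q$, and the safety constraint of vehicle $j$ is relaxed. For $j<i<q$ we have $y_{i-1}=3y_i$, so the left side of \eqref{eq:safe} changes at the rate $(D_i'-\tau)y_i\le0$ along the whole segment. If $q\le n$, vehicle $q$ remains safe by Lemma~\ref{lem:feas}. No other constraint is tightened.

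For $i>j$, the increments $y_i-y_{i-1}$ equal $2\cdot3^{-(i-j)}$ when $i<q$, equal $3\cdot3^{-(q-j)}$ when $i=q$, and vanish when $i>q$. Each is at most half of the preceding one. By {\bf A.4}, the numbers $\gamma_i:=m_i(y_i-y_{i-1})$, $j<i\le n$, are thus nonnegative and nonincreasing. With $\gamma_{n+1}:=0$, summation by parts turns \eqref{eq:der} into
\[
-m_j(\omega_j-\omega_{j-1})+\sum_{i=j+1}^n(\gamma_i-\gamma_{i+1})(\omega_i-\omega_j).
\]
This is negative, which contradicts optimality.

\medskip\noindent{\bf Case (ii): $\sigma=-1$.} Now \eqref{eq:der} is negative when $y$ is the $j$th unit vector. Raising $v_j^+$ relaxes the safety constraint of the follower. Hence either $v_j^+=h_j(v_j)$, or \eqref{eq:safe} is an equality for $i=j$. By Lemma~\ref{lem:drift}, we have $G_j\ge\tau\eta$ and are done, unless
\begin{equation}\label{eq:rest}
\bar\chi_j<0\qquad\text{and}\qquad G_j\ge\tau\eta+\bar\chi_j.
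\end{equation}

Suppose that \eqref{eq:rest} holds and $j\ge2$. By the definition of $t$, we have $\chi_j\ge-t$. By \eqref{eq:omega} and $\omega_{j-1}>\omega_j$, we have $\chi_j^+\ge\rho\chi_j-\tau\zeta F$. Therefore
\[
G_j\ge\tau\eta-\frac{1+\rho}2\,t-\frac{\tau\zeta F}2.
\]
Since $(1+\rho)/2\le1-\rho$ and $3\zeta F\le\eta$, \eqref{eq:m2} gives the second bound in \eqref{eq:max}.

Suppose that \eqref{eq:rest} holds and $j=1$. Since $\chi_1=-\xi_1$, the two inequalities imply
\[
\xi_1^++\xi_1>0\qquad\text{and}\qquad \xi_1^+-\tfrac13\xi_1\ge-\tfrac23\tau|u_0|.
\]
As $-1\le\rho\le1/3$, a convex combination of these yields $\xi_1^+-\rho\xi_1\ge-\tau|u_0|$. Now \eqref{eq:m1} gives the first bound in \eqref{eq:max}.
\end{proof}

The number of vehicles does not appear in \eqref{eq:max}. This leads to an estimate for
\[
\mathcal E(k):=\max_{1\le i\le n}\max\{|e_i(k)|,\,|v_i(k)-v_0(k)|\},
\]
which also controls the spacing errors, since $\|\zb\|\le2\mathcal E$.

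\begin{theorem}\label{thm:string}
Let $p=1$, let {\bf A.1}--{\bf A.2} hold, and let the MPC weights be reference weights satisfying {\bf A.4}. Then from every feasible initial state,
\[
\mathcal E(k)\le C\,\mathcal E(0)\exp\Big(-\frac{k}{C(1+\mathcal E(0))}\Big)+C\big(\|u_0\|_\infty+F\big),\qquad k\ge0,
\]
where $C$ depends only on $\tau$, $\kappa$, $\eta$, and $v_U-v_L$, and not on $n$.
\end{theorem}
\begin{proof}
Put $\nu:=\|u_0\|_\infty$, $X:=\|\xi(0)\|$, $c:=\tau\eta/4$, and $b:=\tau(\nu+F)/(1-\rho)$. Let $\lambda:=\max\{1/3,\,1-c/X\}$, with $\lambda:=1/3$ if $X=0$. For $M:=M_\sigma$, \eqref{eq:max} gives
\[
M^+\le\max\{\rho M+(1-\rho)b,\ M-\sigma\tau u_0-2c\}.
\]

If $\tau\nu\le c$, then $Y:=(M-b)_+$ satisfies $Y^+\le\max\{\rho Y,\,Y-c\}$ and $Y(0)\le X$. Hence $Y(k)\le\lambda^kX$.

If $\tau\nu>c$, let $b':=b+3\tau\nu/(1-\rho)$. When $M\ge b'$, the maximum above equals its second entry. When $M<b'$, we have $M^+\le b'+\tau\nu$. The sum of $\tau u_0$ over any time interval is a difference of two leader speeds, so its modulus is at most $v_U-v_L$. Summing over the steps after the last time before $k$ at which $M<b'$, or over all steps if there is no such time, we get
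\[
M(k)\le\max\{X-2ck,\ b'+\tau\nu\}+v_U-v_L.
\]
Here $X-2ck\le\lambda^kX$ by Bernoulli's inequality, and $v_U-v_L\le(v_U-v_L)\tau\nu/c$.

In both cases, $\|\xi(k)\|\le\lambda^kX+C(\nu+F)$. Since $X\le(1+\kappa)\mathcal E(0)$, iterating \eqref{eq:e} gives
\[
\mathcal E(k)\le C\tilde\lambda^k\mathcal E(0)+C(\nu+F),\qquad \tilde\lambda:=\max\{\lambda,\sqrt\vartheta\}.
\]
The result follows from $1-\tilde\lambda\ge1/\big(C(1+\mathcal E(0))\big)$.
\end{proof}

\subsection{One-step Control with General Reference Weights}

For arbitrary reference weights, an energy argument handles the control and speed constraints. Let $\zb^+=\Phi_{v_0}(\zb)$ be the closed loop obtained by minimizing $J^\circ$ with $\ph=0$, $u_0=0$, and no safety constraints. Its domain consists of the pairs $(\zb,v_0)$ with $v_0\in[v_L,v_U]$ and all speeds in $[v_{\min},v_{\max}]$.

We use the following fact. For a fixed positive definite $H$, the minimizer of $\frac12y^THy+q^Ty$ over a box is Lipschitz in $q$ and in the endpoints of the box. Indeed, it is the fixed point of $y\mapsto\Pi(y-t(Hy+q))$, where $\Pi$ is the projection onto the box. For small $t>0$ this map is a Euclidean contraction, and it is Lipschitz in the data. In particular, $\Phi_{v_0}(\zb)$ is Lipschitz in $(\zb,v_0)$.

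\begin{lemma}\label{lem:energy}
For any reference weights and any $R>0$, there is an integer $N\ge1$ such that $\|\Phi_{v_0}^N(\zb)\|\le\|\zb\|/4$ for all $(\zb,v_0)$ in the domain with $\|\zb\|\le R$.
\end{lemma}
\begin{proof}
Along a trajectory, define $T_{n+1}:=0$ and
\[
T_i:=\frac{\alpha_i^\circ}2z_i^++\frac{\beta_i^\circ}\tau(z_i')^++\zeta_i^\circ w_i,\qquad \pi_i:=T_i-T_{i+1}=-\frac1{\tau^2}\frac{\partial J^\circ}{\partial u_i}.
\]
If $\pi_i>0$, optimality forces $u_i=a_{i,\max}$ or $v_i^+=v_{\max}$. In either case $u_i\ge0$ and $u_i^+\le u_i$. The case $\pi_i<0$ is symmetric. Thus $\pi^Tu\ge0$ and $\pi^Tu^+\le\pi^Tu$. Summation by parts gives
\[
(T^+-T)^Tw^+=-(\pi^+-\pi)^Tu^+\le\pi^Tu-(\pi^+)^Tu^+.
\]
On the other hand, the dynamics give
\[
(T_i^+-T_i)w_i^+=\frac{\alpha_i^\circ}4\big(z_i'(k+2)^2-z_i'(k+1)^2\big)+\beta_i^\circ(w_i^+)^2+\zeta_i^\circ(w_i^+-w_i)w_i^+.
\]
Since $2(w_i^+-w_i)w_i^+\ge(w_i^+)^2-w_i^2$, the nonnegative quantity
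\[
W(k):=\pi(k)^Tu(k)+\sum_{i=1}^n\Big(\frac{\alpha_i^\circ}4z_i'(k+1)^2+\frac{\zeta_i^\circ}2w_i(k)^2\Big)
\]
satisfies $W^+\le W-\sum_i\beta_i^\circ(w_i^+)^2$. Therefore $w(k)\to0$ and $u(k)\to0$.

The sequence $z(k)$ is bounded, by the version of Theorem~\ref{thm:bounded} without safety constraints. For each fixed $m$, we have $z(k+m)-z(k)-m\tau z'(k)\to0$. Hence $\limsup_k\|z'(k)\|\le2\sup_k\|z(k)\|/(m\tau)$ for every $m$, and so $z'(k)\to0$. All speeds thus tend to $v_0$, and the constraints are eventually inactive. Then $\pi=0$ and $T=0$, which gives $z(k)\to0$.

It remains to make the convergence uniform. Near $\zb=0$ the constraint free minimizer is feasible, uniformly in $v_0$. By Proposition~\ref{prop:schur}, there is an invariant open ellipsoid $\mathcal O$ centered at $0$ on which every $\Phi_{v_0}$ equals the same Schur stable linear map. Each trajectory enters $\mathcal O$. By continuity and compactness, those with $\|\zb\|\le R$ do so by a common time. For large $N$, the claim follows from linear stability if $\zb\in\mathcal O$. If $\zb\notin\mathcal O$, it follows because $\|\zb\|$ is bounded away from zero while $\Phi_{v_0}^N(\zb)\to0$ uniformly.
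\end{proof}

\subsection{Global Input-to-state Stability of the Closed Loop System}

We call the weights in \eqref{eq:J} \emph{$\varepsilon$-close} to the reference weights if each first stage weight differs from its reference value by at most $\varepsilon$, and all weights with $s\ge2$ are at most $\varepsilon$. Scaling $J$ does not change the controller. So any given later weights are covered once the first stage weights are a large multiple of the reference weights.

The next lemma compares the nonconvex $p$-horizon problem with the convex one-step problem.

\begin{lemma}\label{lem:reduce}
Suppose that $\Delta>\max_iD_i(v_U)$. There is $C$ such that for all small $\varepsilon$, all $\varepsilon$-close weights, and all feasible states, the first stage $v^+$ of any optimal plan satisfies
\[
\|v^+-v^\circ\|\le C\sqrt\varepsilon\,(\|\zb\|+d).
\]
\end{lemma}
\begin{proof}
We first show that the optimal value satisfies $J_*\le C(\|\zb\|+d)^2$. Because $\Delta>D_i(v_U)$, there is $c_0>0$ such that the constant speed plan $u_i=f_i(v_i)$ is feasible whenever $\|\zb\|+|u_0|\le c_0$. Its cost obeys the required bound. If $\|\zb\|+|u_0|>c_0$, the bound holds because every feasible plan costs at most $C(1+\|\zb\|)^2$.

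Write $J-J^\circ=\frac12\sum_m\delta_mY_m^2$, where the $Y_m$ are the $3np$ planned values of $z_i$, $z_i'$, and $\tau w_i$. They are uniformly Lipschitz functions of the planned speeds. We have $|\delta_m|\le\varepsilon$. If $\varepsilon$ is at most half the smallest reference weight, then $|\delta_m|$ is also at most the weight of $Y_m$ in $J$. At the optimal plan, therefore, $\sum_m|\delta_mY_m|\le C\sqrt{\varepsilon J_*}$.

Let $X:=\|v^+-v^\circ\|$ and $\tilde v:=v^++t(v^\circ-v^+)\in\Wc$ with $0<t\le1$. Strong convexity gives a constant $c>0$ with
\[
J^\circ(\tilde v)-J^\circ(v^+)\le t\big(J^\circ(v^\circ)-J^\circ(v^+)\big)\le-ctX^2.
\]
Extend $\tilde v$ to a feasible plan by Lemma~\ref{lem:repair}. Its cost is at least $J_*$, so
\[
0\le-ctX^2+C\sqrt{\varepsilon J_*}\;tX+O(t^2).
\]
Dividing by $t$ and letting $t\to0$ gives $X\le C\sqrt{\varepsilon J_*}$.
\end{proof}

We can now prove the main result.

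\begin{theorem}\label{thm:main}
Fix $n,p\ge1$, let {\bf A.1}--{\bf A.2} hold, and fix positive reference weights. There is a number $\Delta_*$ for which the following is true. Suppose that either
\begin{itemize}
\item[(a)] the reference weights satisfy {\bf A.4}; or
\item[(b)] $\Delta\ge\Delta_*$.
\end{itemize}
Then there are $\varepsilon,C>0$ such that, for all $\varepsilon$-close weights satisfying {\bf A.3} and every feasible initial state, each closed loop trajectory satisfies \eqref{eq:con} at all times and
\begin{equation}\label{eq:ISS}
\|\zb(k)\|\le C\|\zb(0)\|\exp\Big(-\frac k{C(1+\|\zb(0)\|)}\Big)+C\big(\|u_0\|_\infty+\|\ph\|\big),\qquad k\ge0.
\end{equation}
The numbers $\Delta_*$, $\varepsilon$, and $C$ are the same for all $\ph$ allowed by {\bf A.1} and all leader trajectories allowed by {\bf A.2}.
\end{theorem}
\begin{proof}
The constraints hold by Lemma~\ref{lem:feas}. Theorem~\ref{thm:bounded} provides a single $R$ for all small $\varepsilon$ and all $\Delta$. Set
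\[
\Delta_*:=R+\tau v_{\max}+\max_iD_i(v_{\max}).
\]
In both cases $\Delta>\max_iD_i(v_U)$, so Lemma~\ref{lem:reduce} applies. Let $k_0$ be as in Theorem~\ref{thm:bounded}. We claim that, for small $\varepsilon$ and some constant $\lambda\in(0,1)$,
\begin{equation}\label{eq:tail}
\|\zb(k)\|\le C\lambda^{k-k_0}\|\zb(k_0)\|+Cd,\qquad k\ge k_0.
\end{equation}
At these times $\|\zb(k)\|\le R$.

\medskip\noindent{\bf Case (a).} Choose $R'$ such that $\|\xi\|\le R'$ whenever $\|\zb\|\le R$, and let $\lambda_1:=\max\{\rho,\,1-\tau\eta/(2R')\}$. Proposition~\ref{prop:max} and Lemma~\ref{lem:reduce} give
\[
\|\xi^+\|\le\lambda_1\|\xi\|+C\big(\sqrt\varepsilon\,\|\zb\|+d\big).
\]
The function $V:=\|\xi\|+\frac12(1-\lambda_1)\kappa\|e\|$ is a norm of $\zb$. By \eqref{eq:e},
\[
V^+\le\max\Big\{\frac{1+\lambda_1}2,\ \vartheta\Big\}V+C\big(\sqrt\varepsilon\,V+d\big).
\]
For small $\varepsilon$, this implies \eqref{eq:tail}.

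\medskip\noindent{\bf Case (b).} When $\|\zb\|\le R$, every gap at the next time is at least $\max_iD_i(v_{\max})$. Hence $\Wc$ is the box $\prod_i[\ell_i(v_i),h_i(v_i)]$. The endpoints of this box and the linear term of $J^\circ$ differ by at most $Cd$ from their values at $\ph=0$, $u_0=0$. The Lipschitz property stated before Lemma~\ref{lem:energy}, together with Lemma~\ref{lem:reduce}, gives
\[
\|\zb^+-\Phi_{v_0}(\zb)\|\le C\big(\sqrt\varepsilon\,\|\zb\|+d\big).
\]
Take $N$ from Lemma~\ref{lem:energy}. The map $\Phi$ is Lipschitz, $\Phi_{v_0}(0)=0$, and $|v_0(k+j)-v_0(k)|\le j\tau d$. Induction on $j\le N$ shows that for $k\ge k_0$,
\[
\|\zb(k+j)\|\le C\big(\|\zb(k)\|+d\big),\qquad
\big\|\zb(k+j)-\Phi_{v_0(k)}^j(\zb(k))\big\|\le C\big(\sqrt\varepsilon\,\|\zb(k)\|+d\big).
\]
For small $\varepsilon$ we obtain $\|\zb(k+N)\|\le\frac12\|\zb(k)\|+Cd$, and \eqref{eq:tail} follows.

\medskip
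Combining \eqref{eq:tail} with Theorem~\ref{thm:bounded}, we have $\|\zb(k)\|\le C\lambda^{(k-k_0)_+}\|\zb(0)\|+Cd$ for all $k\ge0$. Since $(k-k_0)_+\ge k/(1+k_0)-1$ and $k_0\le R\|\zb(0)\|$, this proves \eqref{eq:ISS}.
\end{proof}

\begin{remark}\rm
The first term in \eqref{eq:ISS} is a $\mathcal{KL}$-function of $(\|\zb(0)\|,k)$. Its time scale $1+\|\zb(0)\|$ has the optimal order, because a gap changes by at most $\tau(v_{\max}-v_{\min})$ per step. The term $\|\ph\|$ cannot be removed either, in view of the nonzero steady state error computed in \cite[Section 7.3]{SKD}.
\end{remark}

\section{Numerical Examples}\label{sec:num}

\subsection{Weight Design for Passenger Cars and Trucks}

We verify {\bf A.4} for the two homogeneous platoons of \cite[Section 7.1]{SKD}. There $\tau=1$, $[v_{\min},v_{\max}]=[10,27.78]$, and $a_{i,\max}=1.4$ in SI units. Let $[v_L,v_U]=[15,25]$. The remaining data, rounded, are as follows.
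\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $a_{i,\min}$ & $F_i$ & $\Delta$ & $D_i(v_U)$ & $D_i'(v_{\max})$\\\hline
Small vehicles & $-8$ & $0.252$ & $50$ & $44.06$ & $3.22$\\\hline
Large vehicles & $-6.8$ & $0.495$ & $65$ & $57.79$ & $3.86$\\\hline
\end{tabular}
\end{center}
In both cases {\bf A.4} holds with $\kappa=0.05$, $\eta=0.09$, $\rho=0.06$, and $m_i=1$. The weights are
\[
(\alpha,\beta,\zeta)=(0.094,\ 0.943,\ 0.0585).
\]
With them, Theorem~\ref{thm:string} applies to platoons of any length, at the actual drag, friction, and spacing values of \cite{SKD}.

The more aggressive weights used in the simulations of \cite{SKD} do not satisfy {\bf A.4}. For these two platoons they are covered by Theorem~\ref{thm:bounded}, and for $p=1$ by Theorem~\ref{thm:main}(b) when $\Delta\ge\Delta_*$. We do not claim that the spacings in the table exceed $\Delta_*$.

\subsection{A Spurious Equilibrium for Large Later Weights}

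In the constraint free case, {\bf A.3} is the only condition needed on the weights. With constraints this is no longer true.

\begin{proposition}\label{prop:example}
For $n=2$, $p=4$, $\ph=0$, and $u_0\equiv0$, there are data satisfying {\bf A.1}--{\bf A.3} such that, for every large $\Delta$, the constrained closed loop has an equilibrium $\zb\ne0$. The first stage weights can be chosen to satisfy {\bf A.4}.
\end{proposition}
\begin{proof}
Let $\tau=r_i=1$, $L_i=5$, $v_0\equiv25$, and $[v_{\min},v_{\max}]=[10,28]$. Let the control bounds be $[-12,1]$ for vehicle $1$ and $[-4,\frac12]$ for vehicle $2$. Take arbitrary positive $\beta_i^1$ and $\zeta_i^1$, take $\zeta_i^s=1$ for $s\ge2$, and put
\[
\alpha_1^1=3,\quad \alpha_1^4=384,\quad \beta_1^2=405,\quad \beta_1^3=288,\qquad
\alpha_2^1=1760,\quad \alpha_2^3=688,\quad \alpha_2^4=240.
\]
All other weights vanish. At the state $z=(-7,-\frac14)$, $z'=0$, consider the plan
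\[
u_1=(0,-\tfrac12,0,-11),\qquad u_2=(0,\tfrac12,-4,-4).
\]
It produces the following sequences over the four stages:
\begin{align*}
w_1&=(0,\tfrac12,0,11), & z_1'&=(0,\tfrac12,\tfrac12,\tfrac{23}2), & z_1&=(-7,-\tfrac{27}4,-\tfrac{25}4,-\tfrac14),\\
w_2&=(0,-1,4,-7), & z_2'&=(0,-1,3,-4), & z_2&=(-\tfrac14,-\tfrac34,\tfrac14,-\tfrac14).
\end{align*}
All speeds lie in $[13.5,25.5]$, so the plan is feasible for large $\Delta$. Taking $k=0$, we have for $t=0,\ldots,3$,
\[
\frac{\partial J}{\partial w_i(t)}=\zeta_i^{t+1}w_i(t)+\sum_{s>t}\Big(\big(s-t-\tfrac12\big)\alpha_i^sz_i(s)+\beta_i^sz_i'(s)\Big).
\]
For both $i=1$ and $i=2$, these derivatives equal $(0,107,0,-37)$. Hence $\nabla_{u_1}J=0$ and $\nabla_{u_2}J=(0,-107,0,37)$. The input $u_2(1)$ is at its upper bound, and $u_2(3)$ is at its lower bound.

Since $J$ is strictly convex, the plan is its unique minimizer over the control bounds, and hence over the feasible set. Its first input is zero, so the state is an equilibrium. Finally, for $n=2$ the numbers $m_1,m_2>0$ in {\bf A.4} are unrestricted, so $\beta_i^1$ and $\zeta_i^1$ can be chosen to satisfy {\bf A.4}.
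\end{proof}

Thus the smallness of the later weights cannot be omitted from either case of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:end}

This paper extends the local, constraint free stability theorem of \cite{SKD} to a global ISS theorem for the fully constrained controller. The theorem holds for every horizon when the first stage dominates the cost, and either the first stage weights follow an explicit design rule or the desired spacing is large. For horizon one, the design rule gives an estimate that is uniform in the platoon size. The thresholds $\varepsilon$ and $\Delta_*$ depend on $n$ and $p$ and have not been optimized, and for $p\ge2$ the analysis assumes exact global minimization. Size independent estimates for $p\ge2$, and the behavior of general first stage weights at short spacings, remain open.

\end{document}
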